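\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{rmk}{Remark}

\def\vp{{\bm{p}}}
\def\vu{{\bm{u}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\vdelta{{\bm{\delta}}}
\def\mI{{\bm{I}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand\norm[1]{\lVert#1\rVert_2}

\title{A Short Proof of the Lipschitz Certificate in Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing gives stronger robustness guarantees when the base classifier is Lipschitz continuous. Delattre et al.\ (2025) quantified the gain by a formula for the local Lipschitz constant of the Gaussian quantile of the smoothed classifier, which they derived from a state-constrained optimal control problem. This paper gives a short elementary proof. Their formula involves an implicitly defined threshold $s_0(\vx)$, and one pointwise inequality shows that $s_0$ is $1$-Lipschitz. The mean value theorem in one variable then gives the result. The formula was stated as an equality and derived as a sharp upper bound; we show that equality holds exactly for ramp functions. The argument also yields an optimal certified radius.
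\end{abstract}

\section{INTRODUCTION}

A small perturbation of the input can change the prediction of a neural network \citep{szegedy2014}. Certified defenses exclude such changes within a given radius. One way to obtain a certificate is to bound the Lipschitz constant of the network \citep{tsuzuku2018}. Another is randomized smoothing (RS), which averages the output over Gaussian noise \citep{lecuyer2019,cohen2019}.

The two sources of regularity can be combined. The main theorem of \citet[Theorem~2]{delattre2025} does so in a sharp way: for a Lipschitz function $F$ with values in $[0,1]$ and its smoothing $\tilde F$, it controls the local Lipschitz constant of $\Phi^{-1}\circ\tilde F$, where $\Phi^{-1}$ is the Gaussian quantile function. The only proof we know of is the original one, which finds the worst classifier with Pontryagin's maximum principle.

Our proof starts from the threshold $s_0(\vx)$, which enters that theorem as an auxiliary quantity to be computed numerically. Viewed as a function of $\vx$, it satisfies a global estimate that is easy to prove and implies the theorem. The contributions are as follows:
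\begin{itemize}
\item We show that $s_0$ is $1$-Lipschitz, and deduce the theorem and its sharpness for every dimension, noise level and radius. The proof solves no optimization problem, never differentiates $F$ or $\tilde F$, and computes no Gaussian moments.
\item We determine when the formula is an equality.
\item We deduce the largest radius that can be certified from the smoothed probabilities and a common Lipschitz bound on the class scores.
\end{itemize}
The whole proof of the theorem is in Appendix~\ref{app:main}.

\section{BACKGROUND \& RELATED WORK}

Fix $\sigma>0$. We write $\Phi$ and $\phi$ for the distribution function and density of $\mathcal N(0,1)$, and $\Phi_\sigma(s)=\Phi(s/\sigma)$. The closed Euclidean ball with center $\vx$ and radius $\rho$ is $B(\vx,\rho)$. For $f:\R^d\to\R$ and $\mathcal B\subset\R^d$, let
\[
L(f,\mathcal B)=\sup_{\substack{\vy,\vy'\in\mathcal B\\ \vy\ne\vy'}}\frac{|f(\vy)-f(\vy')|}{\norm{\vy-\vy'}},
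\qquad L(f)=L(f,\R^d).
\]
We call $f$ $L$-Lipschitz if $L(f)\le L$. The smoothing of $F:\R^d\to[0,1]$ is
\[
\tilde F(\vx)=\E\,F(\vx+\vdelta),\qquad \vdelta\sim\mathcal N(0,\sigma^2\mI).
\]
If $F$ is continuous and is neither identically $0$ nor identically $1$, then $0<\tilde F<1$ everywhere.

\subsection{Randomized smoothing}

\citet{cohen2019} obtained the tight $\ell_2$ certificate for arbitrary base classifiers from the lemma of \citet{neyman1933}, by comparison with a half-space of equal Gaussian measure. \citet[Lemma~2]{salman2019} recast it as the statement that $\sigma\,\Phi^{-1}\circ\tilde F$ is $1$-Lipschitz, which they proved by a gradient estimate. Our Lemma~\ref{lem:main} is the analogue of that statement for Lipschitz base classifiers. Its proof uses a likelihood ratio, as \citet{cohen2019} do.

\subsection{Lipschitz-continuous base classifiers}

\citet{delattre2024} bounded $L(\tilde F)$ in terms of $L(F)$ and $\sigma$. \citet{delattre2025} made the bound depend on the value $\tilde F(\vx)$ as well. They express a directional derivative of $\tilde F$ by Stein's lemma and average over the orthogonal directions, which leaves a control problem on the real line. They then introduce a Hamiltonian, a costate and three multipliers, and analyze three regimes to identify the optimizer as a ramp. Finally, they evaluate its objective through truncated Gaussian moments. We take the ramp and the orthogonal averaging from their work, and need none of the other steps.

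\subsection{Single-crossing comparisons}

If a function of mean zero changes sign once, from positive to negative, then its integral against an increasing weight is nonpositive. This observation is classical in the theory of monotone likelihood ratios \citep{karlin1956}. Crossing arguments are also standard in reinsurance, where a contract is compared with a piecewise linear one of equal mean \citep{ohlin1969,chi2014}. \citet[Lemma~3.2]{shen2026} use a related comparison to minimize the first moment of a Lipschitz function of given mass. Our contribution is to apply this device to the threshold $s_0$. The proofs below do not rely on any of the cited results.

\section{THE CERTIFICATE FROM A SINGLE CROSSING}

This section states the theorem, describes the idea of its proof, and gives the resulting radius. For $L>0$, define
\[
r(z)=\min\{1,\max\{0,Lz\}\},
\qquad
H(s)=1-L\int_s^{s+1/L}\Phi_\sigma(v)\,dv .
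\]
A \emph{ramp} is a function $\vy\mapsto r(\vu^\top\vy-b)$ with $\norm{\vu}=1$ and $b\in\R$. We have $H(-\infty)=1$, $H(+\infty)=0$ and
\begin{equation}\label{eq:Hprime}
H'(s)=-L\bigl[\Phi_\sigma(s+1/L)-\Phi_\sigma(s)\bigr]<0 ,
\end{equation}
so $H$ is a decreasing diffeomorphism from $\R$ onto $(0,1)$.

\subsection{Certificate with Lipschitz continuity}

\begin{thm}[after \citealp{delattre2025}, Theorem~2]\label{thm:main}
Let $F:\R^d\to[0,1]$ be Lipschitz continuous with $L=L(F)>0$. For $\vx'\in\R^d$, let $s_0(\vx')$ be the unique solution of
\[
\tilde F(\vx')=1-L\int_{s_0(\vx')}^{s_0(\vx')+1/L}\Phi_\sigma(s)\,ds ,
\]
that is, $s_0=H^{-1}\circ\tilde F$. Then, for every $\vx\in\R^d$ and $\rho>0$,
\begin{equation}\label{eq:main}
L\bigl(\Phi^{-1}\circ\tilde F,B(\vx,\rho)\bigr)
\le
L\sup_{\vx'\in B(\vx,\rho)}
\frac{\Phi_\sigma\bigl(s_0(\vx')+1/L\bigr)-\Phi_\sigma\bigl(s_0(\vx')\bigr)}
{\phi\bigl(\Phi^{-1}(\tilde F(\vx'))\bigr)} ,
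\end{equation}
and the right side is finite. Equality holds for every ramp, so the bound is attained for every prescribed value $\tilde F(\vx)\in(0,1)$.
\end{thm}

\begin{rmk}[The equality sign]\label{rmk:equality}
\citet{delattre2025} print \eqref{eq:main} with an equality sign. Their argument derives the upper bound by maximizing over $F$, and the equality must be read in this worst-case sense, since it fails for a general fixed $F$. For example, $F(\vy)=(1+\cos y_1)/2$ has $\tilde F(\vy)=(1+e^{-\sigma^2/2}\cos y_1)/2$, whose gradient vanishes at $\vx=0$. As $\rho\to0$, the left side of \eqref{eq:main} tends to $0$ and the right side to a positive number. In fact equality holds only for ramps (Appendix~\ref{app:equality}).
\end{rmk}

The idea of the proof is that $s_0(\vx)$ is the position of the ramp that has the same Gaussian mean as $F$ around $\vx$. An $L$-Lipschitz function of one variable with values in $[0,1]$ can cross a ramp only once, from above to below. Moving the Gaussian a distance $t$ up the ramp therefore raises the mean of the ramp at least as much as that of $F$. This says that $s_0$ decreases by at most $t$.

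\subsection{Certified radius}

Because the estimate on $s_0$ is global, it gives a radius that involves neither a supremum over a ball nor a choice of $\rho$. Let $\Delta^{c-1}$ be the probability simplex on $c\ge2$ classes, with smoothing applied to each coordinate.

\begin{corol}\label{cor:radius}
Let $F:\R^d\to\Delta^{c-1}$ have $L$-Lipschitz coordinates. Suppose that $\vp=\tilde F(\vx)$ has positive entries, the two largest being $\vp_{i_1}\ge\vp_{i_2}$. Then $i_1$ is the unique top class of $\tilde F(\vx')$ whenever
\[
\norm{\vx'-\vx}<R(\vp):=\tfrac12\bigl(H^{-1}(\vp_{i_2})-H^{-1}(\vp_{i_1})\bigr).
\]
For every such $\vp$, no larger radius is valid for all $F$ satisfying these assumptions.
\end{corol}

The proof is in Appendix~\ref{app:radius}. As in Theorem~\ref{thm:main}, the Lipschitz bound on $F$ must hold on all of $\R^d$.

\section{CONCLUSION}

The Lipschitz certificate of \citet{delattre2025} follows from the fact that its own threshold $s_0$ is $1$-Lipschitz, and this fact follows from a single sign change. The same comparison identifies the cases of equality and the optimal radius.

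\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $Z\sim\mathcal N(0,\sigma^2)$. Taking expectations in $r(Z-s)=L\int_s^{s+1/L}\mathbf 1_{\{Z>v\}}\,dv$ gives
\begin{equation}\label{eq:Hramp}
H(s)=\E\,r(Z-s).
\end{equation}

\begin{lemma}\label{lem:main}
If $F:\R^d\to[0,1]$ is $L$-Lipschitz and $0<\tilde F<1$, then $s_0=H^{-1}\circ\tilde F$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $\vx$ and a unit vector $\vu$, and put $s=s_0(\vx)$. Split the noise as $\vdelta=Z\vu+W$, where $Z=\vu^\top\vdelta$ and $W\perp\vu$ are independent, and set
\[
D(z)=\E\,F(\vx+z\vu+W)-r(z-s),\qquad z\in\R .
\]
By independence and \eqref{eq:Hramp},
\begin{equation}\label{eq:shift}
\E\,D(Z+t)=\tilde F(\vx+t\vu)-H(s-t)\qquad\text{for all } t\in\R .
\end{equation}
In particular $\E\,D(Z)=0$.

The first term of $D$ lies in $[0,1]$ and is $L$-Lipschitz in $z$. Hence $D\ge0$ on $(-\infty,s]$, where the ramp is $0$; $D\le0$ on $[s+1/L,\infty)$, where the ramp is $1$; and $D$ is nonincreasing on $[s,s+1/L]$, where the ramp has slope $L$. So $D$ has a zero $z_*\in[s,s+1/L]$, with $D\ge0$ to its left and $D\le0$ to its right.

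For $t>0$, the ratio of the density of $Z+t$ to that of $Z$ is the increasing function $\Lambda(z)=e^{(tz-t^2/2)/\sigma^2}$. Thus $\Lambda(z)D(z)\le\Lambda(z_*)D(z)$ for every $z$, and
\[
\tilde F(\vx+t\vu)-H(s-t)=\E\bigl[\Lambda(Z)D(Z)\bigr]\le\Lambda(z_*)\,\E\,D(Z)=0 .
\]
Since $H$ is decreasing, $s_0(\vx+t\vu)\ge s_0(\vx)-t$. Exchanging the two points completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\psi=\Phi^{-1}\circ H$, so that $\Phi^{-1}\circ\tilde F=\psi\circ s_0$. As $s_0$ is continuous, $J=s_0(B(\vx,\rho))$ is a compact interval. Since $\psi'=H'/(\phi\circ\Phi^{-1}\circ H)$, equation~\eqref{eq:Hprime} shows that the right side of \eqref{eq:main} is $M=\max_J|\psi'|<\infty$. Now $\psi$ is $M$-Lipschitz on $J$ by the mean value theorem, and $s_0$ is $1$-Lipschitz by Lemma~\ref{lem:main}. This proves \eqref{eq:main}.

For the ramp $F(\vy)=r(\vu^\top\vy-b)$, equation~\eqref{eq:Hramp} gives $s_0(\vy)=b-\vu^\top\vy$. This function maps the diameter of $B(\vx,\rho)$ parallel to $\vu$ isometrically onto $J$, so the left side of \eqref{eq:main} is at least $L(\psi,J)=M$. As $b$ varies, $\tilde F(\vx)=H(b-\vu^\top\vx)$ takes every value in $(0,1)$.
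\end{proof}

\begin{rmk}
The pointwise form of the bound follows too. A Gaussian convolution of a bounded function is smooth, so $\tilde F$ and $s_0$ are smooth, and Lemma~\ref{lem:main} gives
\[
\norm{\nabla\tilde F(\vx)}\le|H'(s_0(\vx))|=L\bigl[\Phi_\sigma(s_0(\vx)+1/L)-\Phi_\sigma(s_0(\vx))\bigr],
\]
with equality for ramps. For $d=1$ and $\sigma=1$, this is the optimal value in the control problem of \citet[Lemma~2]{delattre2025}.
\end{rmk}

\subsection{Proof that equality holds only for ramps}\label{app:equality}

Suppose that \eqref{eq:main} is an equality. Its left side is at most $M\max_{B(\vx,\rho)}\norm{\nabla s_0}$, and $M>0$. Hence $\norm{\nabla s_0(\vy)}=1$ at some point $\vy$. Define $s$, $W$, $D$ and $z_*$ as in the proof of Lemma~\ref{lem:main}, at the point $\vy$ and with $\vu=-\nabla s_0(\vy)$.

Differentiate \eqref{eq:shift} at $t=0$. On the right, $H(s_0(\vy+t\vu))-H(s-t)$ has derivative $0$. On the left, $D$ is bounded, and differentiating the Gaussian density gives $\sigma^{-2}\,\E[ZD(Z)]$. Together with $\E\,D(Z)=0$, this yields
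\[
\E\bigl[(Z-z_*)D(Z)\bigr]=0 .
\]
The function $(z-z_*)D(z)$ is continuous and nonpositive, so $D\equiv0$.

Thus $\E\,F(\vy+z\vu+W)$ is $0$ for $z\le s$ and $1$ for $z\ge s+1/L$. Since $F$ is continuous with values in $[0,1]$ and $W$ has full support in $\vu^\perp$, the same holds for $F(\vy+z\vu+\vw)$ for every $\vw\perp\vu$. An $L$-Lipschitz function that rises by $1$ over an interval of length $1/L$ is affine on that interval. Therefore $F(\vy+z\vu+\vw)=r(z-s)$ for all $z$ and all $\vw\perp\vu$, and $F$ is a ramp. \qed

\subsection{Proof of Corollary~\ref{cor:radius}}\label{app:radius}

Put $a=H^{-1}(\vp_{i_1})$ and $b=H^{-1}(\vp_{i_2})$. No coordinate of $F$ is identically $0$ or $1$, so Lemma~\ref{lem:main} applies to each. If $t=\norm{\vx'-\vx}<(b-a)/2$ and $k\ne i_1$, then $H^{-1}(\vp_k)\ge b$, and so
\[
\tilde F_k(\vx')\le H(b-t)<H(a+t)\le\tilde F_{i_1}(\vx') .
\]

For optimality, fix a unit vector $\vu$, write $z=\vu^\top(\vy-\vx)$, and take $F_{i_1}(\vy)=r(z-a)$ and $F_{i_2}(\vy)=r(-z-b)$. By \eqref{eq:Hramp}, their smoothed values at $\vx$ are $\vp_{i_1}$ and $\vp_{i_2}$. The remainder
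\[
G=1-F_{i_1}-F_{i_2}=r(z+b+1/L)-r(z-a)
\]
is a difference of two translates of a nondecreasing $L$-Lipschitz function, so it is $L$-Lipschitz and has constant sign. Its smoothed value at $\vx$ is $q=1-\vp_{i_1}-\vp_{i_2}$. If $c=2$, then $q=0$ and $G\equiv0$. Otherwise $q>0$ and $G\ge0$, and we set $F_k=\vp_kG/q$ for the other classes.

In both cases $F$ satisfies the assumptions, with $\tilde F(\vx)=\vp$. For every $t>R(\vp)$,
\[
\tilde F_{i_2}(\vx-t\vu)=H(b-t)>H(a+t)=\tilde F_{i_1}(\vx-t\vu),
\]
so $i_1$ is not the top class at $\vx-t\vu$. \qed

\end{document}
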